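# LOT SIZING WITH BACKORDERS IN MULTI-ITEM DISTRIBUTION SYSTEMS OF ANY DEPTH

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

This paper studies when, and how much, to ship in a tree-shaped distribution system that carries many items, faces constant demand, and may keep its customers waiting at a cost.

If shortages are forbidden, a 98%-effective policy for this system can be computed in polynomial time [Roundy 1986]. Roundy [1990] gave a much faster algorithm for nested policies, and closed by raising the question of backorders. To our knowledge, the 98% guarantee has been carried over to backorders only for one-warehouse, series and assembly systems with a single end item.

We obtain three results. Each compares with the best of all policies, whether or not they are nested or stationary.

1. For any fixed accuracy and any fixed integer $\omega$, a policy that is optimal to that accuracy can be computed in polynomial time under either of the following conditions (Theorem 12 and Lemma 13).

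   **(A)** At most $\omega$ families of items carry an order cost at locations that supply other locations.

   **(B)** At most $\omega$ locations have an order cost that is shared by two or more items.

   Neither condition limits the number of items, the number of locations or the depth of the network. In particular, 98%-effectiveness is attainable in polynomial time for every single-item distribution system, and for every multi-item system in which the cost of a shipment does not depend on its contents.

2. Without either condition, a simple polynomial-time algorithm is 82%-effective. It is 94%-effective if every backorder cost is at least four times the corresponding holding cost, and its guarantee tends to the classical 98% as this ratio grows (Theorem 11).

3. The lower bound on which the earlier 98% results rest cannot certify 94.3% in general, even with two items and two locations (Theorem 6).

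We do not settle whether 98% is attainable in polynomial time when both (A) and (B) fail. The first result is theoretical, since the exponent in its running time grows very quickly with the accuracy.

### Problem Description.

There are $L$ locations, which form an arborescence rooted at the *source*. Every other location is supplied by its parent. Shipments are instantaneous, and the system is empty at time zero.

Each item has a constant demand rate and a non-negative echelon holding cost at each location. Demand that is not met at once is backordered. The backorder cost is linear in the delay, with a positive rate that may depend on the item and the location.

Order costs are attached to sets of items called *families*. Any two families are disjoint or one contains the other, so the families form a second arborescence whose leaves are the single items. A family's cost at a location is paid whenever any of its items is ordered there. We assume that no shipment is free, and that the holding cost of each item at the source is positive. The second assumption is weakened below.

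Let $C^*$ be the infimum, over all policies, of the lower limit of the average cost. A policy is *$x$%-effective* if $C^*$ is at least $x$% of its average cost. Running times count arithmetic operations, including square roots.

### Extensions of the Model.

The second result also holds for the general bill-of-material networks and overlapping families of [Roundy 1986]. The running time is then polynomial in the size of the network and the number of its routes. Appendix C gives the changes.

### Review of the Literature.

Mitchell [1987] found 98%-effective policies with backorders for one item, one warehouse and many retailers. Atkins and Sun [1995] did the same for series systems, and Sun and Atkins [1997] for assembly systems. Their policies space orders unevenly, in a way that depends on the ratios of holding costs to backorder costs.

The obstacle to going further is that a regional warehouse, or a truck that carries several items, serves demands that call for different spacings. Chen [1998] showed that policies with equal batches and equal intervals are 70%-effective in serial and distribution systems, and that this figure is tight. For random demand, Hu [2026] gives a factor of 5/2 for one-warehouse systems.

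Segev [2023] gave an approximation scheme for joint replenishment at one location, without backorders, among policies that order each item at equal intervals. Like ours, it separates time scales and aligns them.

We borrow several other tools:

- accounting for holding costs by routes [Roundy 1986];
- the modified holding costs in Theorem 5, which is essentially the bound of Mitchell, Atkins and Sun applied to each demand;
- rounding with a random base period [Roundy 1986, Teo and Bertsimas 2001];
- the shifting argument in Lemma 8 [Hochbaum and Maass 1985];
- dividing a backorder cost among subsystems to obtain a lower bound [Chen and Zheng 1994].

The main new steps are Lemma 7, which bounds the price of even spacing, and Lemma 9, which divides the backorder cost among time scales with almost no loss.

### Modelling the Problem.

An *operation* $n$ is a family–location pair with a positive order cost $K_n$. A *stream* $r$ is an item–location pair $(J,\ell)$ with a positive demand rate $d$. We omit the index $r$ when only one stream is being discussed.

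Let $\ell_1,\dots,\ell_k=\ell$ be the locations from the source to $\ell$. The stream has $k$ *paths*. Path $\pi_j$ lists the operations that contain $J$ at $\ell_j,\dots,\ell_k$. They are listed location by location, and from the largest family to the smallest within a location.

The *rate* $e_j$ of $\pi_j$ is $d$ times the echelon holding cost of $J$ at $\ell_j$. Thus $E=\sum_j e_j$ is $d$ times the ordinary holding cost of $J$ at $\ell$. Let $p$ be $d$ times the backorder cost.

Operations on no path are deleted. Positive holding costs at the source are needed only to ensure that every remaining operation lies on a path of positive rate, and we assume only this.

A *schedule* $\Theta$ consists of a period $H$ and, for each operation, a finite set $\Theta_n\subset[0,H)$ that contains $0$. These order times are repeated with period $H$ over the real line. Let $\lambda_n(t)$ be the last order time of $n$ at or before $t$. If $\pi_j=(n_1,\dots,n_m)$, let $\Lambda_j=\lambda_{n_1}\circ\dots\circ\lambda_{n_m}$. Define

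$$c(t)=\sum_j e_j\,\bigl(t-\Lambda_j(t)\bigr), \tag{1}$$

$$G_p(c)=\frac1H\int_0^H \min_{t\ge s}\,\bigl[p(t-s)+c(t)\bigr]\,ds, \tag{2}$$

$$C(\Theta)=\sum_n \frac{K_n|\Theta_n|}{H}+\sum_r G_{p_r}(c_r).$$

Here $c(t)$ is the holding cost accumulated by the freshest goods that can be handed to a customer at time $t$. In (2), the demand that arises at time $s$ is met at the best time $t$.

**LEMMA 1.** *Every schedule $\Theta$ determines a policy of average cost at most $C(\Theta)$, and $C^*=\inf_\Theta C(\Theta)$.*

PROOF. Given $\Theta$, meet each demand at the earliest minimizing $t$ in (2), and move the goods for it into $\ell_j$ at time $\Lambda_j(t)$. This fixes the order quantities, and the holding and backorder costs are given by (2).

Let $F_1\supset\dots\supset F_i$ be all the operations at some location that contain the family $F_i$. Items of $F_i$ are ordered there only at times in the range of $\lambda_{F_1}\circ\dots\circ\lambda_{F_i}$. This range has at most $|\Theta_{F_i}|$ points per period, which proves the first assertion.

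Conversely, take any policy and any $H$. Let $\Theta_n$ consist of $0$ and the times in $[0,H)$ at which $K_n$ is paid. By backward induction on $j$, goods handed over at time $t<H$ entered $\ell_j$ no later than $\Lambda_j(t)$.

By time $H$, therefore, the demand that arose at $s<H$ has cost at least $p(t-s)+c(t)$ for some $t\ge s$. If it is still unmet we take $t=H$, where $c=0$. The policy has thus paid at least $H\,C(\Theta)-\sum_nK_n$. Divide by $H$ and let $H\to\infty$. $\square$

Section 2 develops the properties of $C(\Theta)$ that we need. The two algorithms are given in Section 3, and open questions in Section 4.

## 2. STRUCTURAL RESULTS.

### Notation.

A function of the form (1) is called an *age cost of slope $E$*. It is periodic, non-negative, right-continuous and zero at $0$. It increases at rate $E$, apart from finitely many downward jumps per period.

We write "avg" for the average over a period, and we set $\phi(x)=px/(p+x)$. For a given numbering of the paths of a stream, let

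$$E_j=e_1+\dots+e_j,\qquad \alpha_j=\frac{p}{p+E_j},$$

$$w_j=\phi(E_j)-\phi(E_{j-1})=p(\alpha_{j-1}-\alpha_j)=e_j\alpha_{j-1}\alpha_j,$$

with $E_0=0$ and $\alpha_0=1$.

### A Change of Clock.

For an age cost $c$ and $p>0$, let

$$u(t)=t+c(t)/p,\qquad t^*(\sigma)=\max\{t:u(t)\le\sigma\}.$$

The maximum exists because $u$ is lower semicontinuous and $u(t)-t$ is bounded. The function $t^*$ is non-decreasing, and $0\le t^*(\sigma)\le\sigma$ when $\sigma\ge0$.

**LEMMA 2.** *We have $c(t^*(\sigma))=p(\sigma-t^*(\sigma))$, and the average of this quantity over $\sigma$ is $G_p(c)$.*

PROOF. Right-continuity gives $u(t^*(\sigma))=\sigma$, which is the first assertion. Consider the set

$$\{(s,\sigma):0\le s\le\sigma<H,\ t^*(\sigma)<s\}.$$

Its section at a fixed $\sigma$ has length $\sigma-t^*(\sigma)$.

The condition $t^*(\sigma)<s$ means that $\sigma<\min_{t\ge s}u(t)$, and this minimum is at most $u(H)=H$. So the section at a fixed $s$ has length $\min_{t\ge s}u(t)-s$, which is $1/p$ times the integrand of (2). Equating the two expressions for the area proves the lemma. $\square$

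**LEMMA 3.** *Let $c$ and $c'$ be age costs with a common period, and let $c$ have slope $E$.*

1. *$G_p(c)$ is non-decreasing in $c$ and in $p$, $G_0(c)=0$, and $G_{\theta p}(c)\le\theta G_p(c)$ for $\theta\ge1$.*
2. *$G_{p+p'}(c+c')\ge G_p(c)+G_{p'}(c')$.*
3. *$G_p(c+c')\le\operatorname{avg}c+G_{p+E}(c')$.*
4. *$\operatorname{avg}c\le(1+E/p)\,G_p(c)$ for $p>0$.*

PROOF. Assertions 1 and 2 hold for the integrand of (2) at each $s$. Assertion 3 follows from $c(t)\le c(s)+E(t-s)$ for $t\ge s$. The same inequality and Lemma 2 give

$$c(\sigma)\le c(t^*)+E(\sigma-t^*)=(1+E/p)\,c(t^*).$$

Averaging over $\sigma$ proves Assertion 4. $\square$

On the clock $\sigma$, the cost of a stream separates by paths. Number the paths in any order, and let

$$\tau_j(\sigma)=\Lambda_j(t^*(\sigma)),\qquad y_j(\sigma)=\sigma-\tau_j+\frac1p\sum_{i<j}e_i(\tau_i-\tau_j).$$

**LEMMA 4.** *We have $y_j\ge0$ and $G_p(c)=\sum_jw_j\operatorname{avg}y_j$.*

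PROOF. Let $A_j=t^*-\tau_j\ge0$ and $Z_j=\sum_{i\ge j}e_iA_i$. Lemma 2 gives $p(\sigma-t^*)=Z_1$. Substituting,

$$p\,y_j=Z_j+(p+E_{j-1})A_j\ge0.$$

It follows that

$$w_jy_j=(\alpha_{j-1}-\alpha_j)Z_j+\alpha_je_jA_j=\alpha_{j-1}Z_j-\alpha_jZ_{j+1}.$$

The sum over $j$ is $Z_1=c(t^*)$, whose average is $G_p(c)$. $\square$

### A Lower Bound.

Let $T=(T_n)$ be a positive vector, and let $T(\pi)=\max_{n\in\pi}T_n$. Number the paths of stream $r$ in non-increasing order of $T(\pi_j)$, and define

$$B_r(T)=\frac12\sum_jw_jT(\pi_j)=\frac12\int_0^\infty\phi\Bigl(\sum_{j:\,T(\pi_j)>x}e_j\Bigr)dx.$$

The integral shows that ties may be broken arbitrarily. Consider the problem

$$\text{(P)}\qquad\min_{T>0}\ R(T)=\sum_n\frac{K_n}{T_n}+\sum_rB_r(T).$$

Since every operation lies on a path of positive rate, (P) has an optimal solution $T^*$. Let $R^*=R(T^*)$.

In a distribution system $\pi_j$ contains $\pi_{j+1}$, so the original numbering serves for every $T$, and the $w_j$ are constants. Introduce a variable $T_\pi$ for each path, with the constraints $T_\pi\ge T_n$ for $n\in\pi$. Then (P) has the form that Maxwell and Muckstadt [1985] and Roundy [1986] solve in polynomial time.

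**THEOREM 5.** *$R^*\le C^*$.*

PROOF. Take a schedule, set $T_n=H/|\Theta_n|$, and fix a stream. Each $\tau_j$ is non-decreasing. Call the maximal subintervals of $[0,H)$ on which it is constant the *$j$-intervals*.

On a $j$-interval, $y_j\ge0$ and $y_j(\sigma)-\sigma$ is non-decreasing. The integral of $y_j$ over a $j$-interval $I$ is therefore at least $|I|^2/2$. By Lemma 4,

$$G_p(c)\ge\sum_j\frac{w_j}{2H}\sum_{j\text{-intervals }I}|I|^2. \tag{3}$$

On $[0,H)$ the map $\Lambda_j$ takes at most $|\Theta_n|$ values, for each $n\in\pi_j$. So there are at most $H/T(\pi_j)$ $j$-intervals. By the Cauchy–Schwarz inequality, the inner sum in (3) is at least $H\,T(\pi_j)$. Hence $C(\Theta)\ge R(T)\ge R^*$, and Lemma 1 applies. $\square$

**THEOREM 6.** *There are systems with two items and two locations for which $R^*/C^*$ is smaller than any prescribed number above $2\sqrt2/3=0.9428\ldots$*

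The proof is in Appendix A. It follows that a proof of 98%-effectiveness needs a different benchmark.

### Evenly Spaced Orders.

Let $q\ge2$ be an integer. In a *power-of-$q$ schedule*, operation $n$ orders at the multiples of $T_n$, and all ratios $T_n/T_{n'}$ are integer powers of $q$. The order quantities given by Lemma 1 need not be equal. Let

$$a=\min_r\frac{p_r}{p_r+E_r},\qquad\rho=\frac{q+1}{q+a},$$

where $E_r$ is the total rate of stream $r$.

**LEMMA 7.** *In a power-of-$q$ schedule, $G_{p_r}(c_r)\le\rho\,B_r(T)$ for every stream.*

PROOF. Each $\Lambda_j$ rounds down to a multiple of $T(\pi_j)$. Merge the paths that have the same interval, and insert paths of rate zero where necessary. Neither $c$ nor $B_r$ changes. We may then assume that $\Lambda_i$ rounds down to a multiple of $S_i=S_1q^{1-i}$.

Consider an $i$-interval, on which $\tau_i=\tau$. For $l<i$ we have $\tau_l=\Lambda_l(\tau)$, and for $l\ge i$ we have $\Lambda_l(\tau)=\tau$. Hence $y_i(\sigma)=\sigma-u(\tau)$ on this interval.

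Every $\sigma$ in the interval satisfies $\sigma\ge u(\tau)$, because $y_i\ge0$. It follows that $\tau\le t^*(u(\tau))\le t^*(\sigma)$, so the interval begins exactly at $u(\tau)$.

The interval ends no later than $u(\tau+S_i)$. The terms $l\ge i$ of (1) vanish at both $\tau$ and $\tau+S_i$, so its length is at most

$$u(\tau+S_i)-u(\tau)\le S_i(1+E_{i-1}/p)=S_i/\alpha_{i-1}.$$

It also lies inside an $l$-interval for each $l<i$. Its length is therefore at most

$$m_i=\min_{l\le i}S_l/\alpha_{l-1}.$$

Thus $\operatorname{avg}y_i\le m_i/2$, and Lemma 4 gives

$$G_p(c)\le\frac p2\sum_i(\alpha_{i-1}-\alpha_i)\,m_i\le\rho\,\frac p2\sum_i(\alpha_{i-1}-\alpha_i)\,S_i=\rho B_r(T).$$

The second inequality is Lemma 14, which is proved in Appendix B. $\square$

### Separation of Time Scales.

Let $1/\varepsilon\ge4$ be an integer, and set $\Gamma=\varepsilon^{-4}$ and $M=\Gamma^\Gamma$.

**LEMMA 8.** *From $T^*$ one can compute a vector $T$ and numbers $P_b=P_0M^{-b}$, $b\in\mathbb Z$, such that $R(T)\le2R^*$ and each $T_n$ lies in one of the intervals $[\varepsilon^{-3}P_{b+1},\,\varepsilon P_b]$.*

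PROOF. The sets

$$X_z=\bigcup_b\,[\Gamma^zM^{-b},\Gamma^{z+1}M^{-b}),\qquad z=0,\dots,\Gamma-1,$$

partition $(0,\infty)$. Each term of $R(T^*)$ has a single argument, either $T_n^*$ or $T^*(\pi_j)$. Choose $z$ so that the terms whose argument is in $X_z$ add up to at most $R^*/\Gamma$.

Raise each $T_n^*\in X_z$ to the right endpoint of its interval. This map is non-decreasing, so it commutes with maxima and preserves the numbering of the paths. Only the selected terms change, and each grows by a factor of at most $\Gamma$. Hence $R(T)\le2R^*$. Take $P_0=\Gamma^z/\varepsilon$. $\square$

Fix this $T$ for the rest of the section. Operation $n$ belongs to *band* $b$ if $T_n\in[\varepsilon^{-3}P_{b+1},\varepsilon P_b]$. Bands with larger indices are faster. The band of a path is the slowest band among its operations.

A schedule is *aligned* if the order times of every operation in band $b$

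- are periodic with period $P_b$,
- include all multiples of $P_b$, and
- are all multiples of $P_{b+1}$.

In an aligned schedule, each operation has only $2^{M-1}$ choices.

Fix a stream and any schedule. For a path $\pi_j$ in band $b$, let $\Lambda_j^b$ be the composition that remains when the operations outside band $b$ are deleted from $\Lambda_j$. Let

$$c^b(t)=\sum_{\pi_j\text{ in band }b}e_j\bigl(t-\Lambda_j^b(t)\bigr),$$

and let $E^b$ be the slope of $c^b$.

We now divide the backorder cost among the bands. The *critical band* $\beta$ of the stream is the first band for which $\sum_{b\le\beta}E^b>\varepsilon^2p$. If there is none, set $\beta=\infty$ and omit the terms below that involve band $\beta$. Define

$$p^b=\begin{cases}E^b/\varepsilon,&b<\beta,\\(1-\varepsilon)p,&b=\beta,\\0,&b>\beta.\end{cases}$$

These numbers do not depend on the schedule, and $\sum_bp^b\le p$. In the bands slower than $\beta$, holding is so cheap that backorders hardly matter. In the faster bands, the whole cost of the stream is negligible.

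We will need the estimate

$$\sum_{b<\beta}p^bP_{b+1}+p\,P_{\beta+1}\le5\varepsilon B_r(T). \tag{4}$$

To prove it, recall that a path in band $b$ has $T(\pi_j)\ge\varepsilon^{-3}P_{b+1}$. If $b<\beta$, it also has $w_j\ge e_j/(1+\varepsilon^2)^2\ge e_j/2$. Hence

$$B_r(T)\ge\frac1{4\varepsilon^2}\sum_{b<\beta}p^bP_{b+1}.$$

The weights $w_j$ of the paths in the bands $b\le\beta$ add up to at least $\phi(\varepsilon^2p)\ge\varepsilon^2p/2$. Hence $B_r(T)\ge pP_{\beta+1}/(4\varepsilon)$. Since $4\varepsilon^2+4\varepsilon\le5\varepsilon$, (4) follows.

Define

$$D_b(\Theta)=\sum_{n\text{ in band }b}\frac{K_n|\Theta_n|}{H}+\sum_rG_{p_r^b}(c_r^b),\qquad D(\Theta)=\sum_bD_b(\Theta).$$

The function $D_b$ depends only on the order times of the operations in band $b$.

**LEMMA 9.** *Every schedule satisfies $D(\Theta)\le C(\Theta)$. Every aligned schedule satisfies $C(\Theta)\le(1+2\varepsilon)D(\Theta)+10\varepsilon R^*$.*

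PROOF. Each $\lambda_n$ is non-decreasing and satisfies $\lambda_n(t)\le t$. Thus $\Lambda_j\le\Lambda_j^b$ and $c\ge\sum_bc^b$. Assertions 1 and 2 of Lemma 3 give $G_p(c)\ge\sum_bG_{p^b}(c^b)$, which proves the first claim.

Now let $\Theta$ be aligned. If $n$ is in band $b$ and $n'$ is in a faster band, then $n'$ orders at every order time of $n$. So

$$\lambda_n\circ\lambda_{n'}=\lambda_{n'}\circ\lambda_n=\lambda_n.$$

It follows that $\Lambda_j=\Lambda_j^b$ for each path in band $b$, and that $c=\sum_bc^b$.

Let $c'=\sum_{b\le\beta}c^b$. Compute $t^*(\sigma)$ for $c'$, and round it down to a multiple $t'$ of $P_{\beta+1}$. All operations in the faster bands order at $t'$, and $c'$ has no jump in $(t',t^*(\sigma)]$. Therefore

$$c(t')=c'(t')\le c'(t^*(\sigma)),$$

and so $t'+c(t')/p\le\sigma$. By Lemma 2,

$$G_p(c)\le G_p(c')+pP_{\beta+1}.$$

Next, Assertions 3, 4 and 1 of Lemma 3 give

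$$G_p(c')\le\sum_{b<\beta}\operatorname{avg}c^b+G_{(1+\varepsilon^2)p}(c^\beta)\le(1+\varepsilon)\sum_{b<\beta}G_{p^b}(c^b)+\frac{1+\varepsilon^2}{1-\varepsilon}\,G_{p^\beta}(c^\beta).$$

Both factors are at most $1+2\varepsilon$. Sum over the streams, and use (4) and $R(T)\le2R^*$. $\square$

**LEMMA 10.** *For every schedule $\Theta$ there is an aligned schedule $\Theta'$ with $D(\Theta')\le D(\Theta)+6\varepsilon R^*$.*

PROOF. We treat each band $b$ separately. Write $P=P_b$ and $\delta=P_{b+1}$, and let $\lceil x\rceil$ denote $x$ rounded up to a multiple of $\delta$.

Translate $\Theta$ by an amount $\xi$ that is uniform on $[0,H)$. Round up the order times of band $b$, and keep those that then lie in $(0,P)$. Add an order at $0$, and repeat with period $P$. The expected order cost of operation $n$ per unit time rises by at most $K_n/P\le\varepsilon K_n/T_n$.

Fix a stream with $p^b>0$. Let $s$ be uniform on $[0,P)$ and independent of $\xi$. In the translated schedule, let $t$ be the earliest minimizer of $p^b(t-s)+c^b(t)$ over $t\ge s$, and let $t_j=\Lambda_j^b(t)$. We claim that in the new schedule the corresponding minimum is at most

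$$p^b(\lceil t\rceil-s)+\sum_{\pi_j\text{ in band }b}e_j\bigl(\lceil t\rceil-\lceil t_j\rceil\bigr). \tag{5}$$

If $\lceil t\rceil\ge P$, meet the demand at time $P$, where the new age cost is zero. Otherwise meet it at $\lceil t\rceil$. The non-decreasing map $x\mapsto\max(0,\lceil x\rceil)$ takes each old order time $x\le t$ of an operation in band $b$ to a new order time of the same operation. So the new value of $\Lambda_j^b$ at $\lceil t\rceil$ is at least $\lceil t_j\rceil$, which proves the claim.

The differences $t-s$ and $t_j-s$ depend only on $(s-\xi)\bmod H$, which is uniform and independent of $s$. Also, $s\bmod\delta$ is uniform. Each rounding in (5) therefore adds $\delta/2$ on average. These additions cancel in the sum, so the expectation of (5) is

$$G_{p^b}(c^b)+p^b\delta/2.$$

Sum over the streams and the bands. By (4), the expected increase in $D$ is at most

$$\varepsilon\sum_n\frac{K_n}{T_n}+\frac{5\varepsilon}2\sum_rB_r(T)\le3\varepsilon R(T)\le6\varepsilon R^*.$$

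Some outcome does at least as well as the expectation. $\square$

## 3. THE ALGORITHMS.

Both algorithms return a schedule, described by the interval or the repeating pattern of each operation. Lemma 1 turns the schedule into a policy.

### Algorithm 1.

1. Solve (P), and set $T'=T^*/\sqrt\rho$.
2. For $U\in[0,1)$, let $T_n(U)$ be the number of the form $q^{i+U}$, with $i$ an integer, that lies in $[T'_n/\sqrt q,\ T'_n\sqrt q)$. List the vectors of exponents $i$ that occur as $U$ varies.
3. For each listed vector, choose the common scale factor that minimizes $\sum_nK_n/T_n+\rho\sum_rB_r(T)$. Return the power-of-$q$ schedule with the smallest value.

**THEOREM 11.** *Algorithm 1 runs in polynomial time. Its policy costs at most*

$$\frac{q-1}{\sqrt q\,\ln q}\,\sqrt{\frac{q+1}{q+a}}\;\,C^*.$$

PROOF. Each exponent changes at most once as $U$ varies, so the list has at most one more entry than there are operations. Step 3 is a classical lot-size calculation for each entry.

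Let $U$ be uniform. Both $T_n(U)/T_n'$ and its reciprocal then have expectation

$$\kappa=\int_{-1/2}^{1/2}q^x\,dx=\frac{q-1}{\sqrt q\,\ln q}.$$

The rounding is non-decreasing, so it commutes with maxima and preserves the numbering of the paths. The expectation of $B_r(T(U))$ is therefore $\kappa B_r(T')$.

It follows that the objective of Step 3, evaluated at $T(U)$, has expectation $\kappa\sqrt\rho\,R^*$. The value found in Step 3 is no larger. By Lemma 7, it bounds the cost of the returned schedule. Theorem 5 completes the proof. $\square$

Table 1 gives some values of the guarantee.

**Table 1.**

| Ratio of backorder cost to holding cost, for all streams | $q$ | Effectiveness |
|---|---|---|
| unrestricted | 4 | 82.6% |
| at least 1 | 2 | 89.4% |
| at least 4 | 2 | 94.7% |
| at least 9 | 2 | 96.3% |
| tending to infinity | 2 | 98.0% |

### Algorithm 2.

1. Solve (P), and form the bands as in Lemma 8.
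2. Compute the numbers $p_r^b$.
3. For each non-empty band $b$, find aligned order times that minimize $D_b$.
4. Return the schedule made up of these order times.

**THEOREM 12.** *The policy of Algorithm 2 costs at most $(1+21\varepsilon)C^*$.*

PROOF. The returned schedule $\Theta^\circ$ minimizes $D$ among the aligned schedules. By Lemmas 9 and 10,

$$D(\Theta^\circ)\le C(\Theta)+6\varepsilon R^*$$

for every schedule $\Theta$. Lemma 1 and Theorem 5 then give $D(\Theta^\circ)\le(1+6\varepsilon)C^*$. By Lemma 9 again,

$$C(\Theta^\circ)\le\bigl[(1+2\varepsilon)(1+6\varepsilon)+10\varepsilon\bigr]C^*\le(1+21\varepsilon)C^*.\qquad\square$$

The choice $\varepsilon=1/1050$ gives a 98%-effective policy.

### Running Time of Algorithm 2.

Conditions (A) and (B) are needed only for Step 3.

**LEMMA 13.** *Fix $\varepsilon$ and $\omega$. Under (A) or (B), Algorithm 2 can be implemented in polynomial time.*

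PROOF. There are no more non-empty bands than operations, so it suffices to treat one band $b$. Divide $[0,P_b)$ into $M$ *slots* of length $P_{b+1}$.

The choice made by an operation in band $b$ defines a map from each slot to the last slot, at or before it, that begins with an order. Assign the identity map to every other family–location pair. Let $\mu_{J\ell}$ be the composition, in path order, of the maps at $\ell$ of the families that contain $J$.

If $\ell_1,\dots,\ell_k=\ell$ lead from the source to $\ell$, define the *table* of $(J,\ell)$ to be the list of maps

$$\mu_{J\ell_j}\circ\dots\circ\mu_{J\ell_k},\qquad j=1,\dots,k.$$

Tables have three properties.

- The table determines $c^b$ for the stream $(J,\ell)$. On each slot the integrand of (2) is the minimum of two linear functions, since a demand is met either at once or at the best later slot boundary. So $G_{p^b}(c^b)$ is easily computed.
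- The table at $\ell$ is determined by $\mu_{J\ell}$ and the table at the parent of $\ell$.
- There are at most $(L+1)^{M^2}$ tables at a location. Indeed, the images of a given slot are non-decreasing in $j$, so they are determined by the number of times that each of the $M$ slots occurs among them.

Suppose that (A) holds. Put two items in the same class if they belong to the same ones of the $\omega$ families. There are at most $\omega+1$ classes. At a location that is not a leaf, all items of a class have the same table.

Use dynamic programming on the location arborescence. The state at $\ell$ is the list of class tables at its parent, which is empty at the source. Its value is the least contribution to $D_b$ of the operations and streams at $\ell$ and below.

If $\ell$ is not a leaf, we enumerate the at most $2^{\omega M}$ choices of its operations. Each choice determines the costs at $\ell$ and the states of its children, whose subproblems are then independent.

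If $\ell$ is a leaf, we compute the value by a second dynamic program, on the family arborescence. The state of a family is the composition of the maps at $\ell$ of the families that properly contain it. This state has at most $M^M$ values. We enumerate the family's own choice, after which its subfamilies are independent. At a single item $J$ the map $\mu_{J\ell}$ is known, and so is the cost of the stream.

Suppose instead that (B) holds. We nest the two dynamic programs in the opposite order. The outer one runs on the family arborescence. For each of the $\omega$ locations, its state records the composition of the maps of the larger families, so there are at most $M^{\omega M}$ states.

A family of two or more items has at most $2^{\omega M}$ choices, after which its subfamilies are independent. At a single item, only that item's own operations remain to be chosen. We optimize them by the dynamic program on the location arborescence, with one class.

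In both cases the numbers of states and choices are polynomial for fixed $M$ and $\omega$. $\square$

## 4. DIRECTIONS FOR FURTHER WORK.

The main remaining question is whether 98%-effective policies can be computed in polynomial time when many families have order costs upstream and many locations have joint costs downstream. Theorem 12 holds for these systems too. It would therefore suffice to minimize each $D_b$, a problem with a fixed number of time slots, to within a factor below 1.02 that does not depend on $\varepsilon$.

The infimum of $R^*/C^*$ over all systems lies between 0.826 and 0.943. Its exact value is unknown. Uneven spacings that are shared by all operations may improve the lower figure.

Finally, it would be useful to have a 98%-effective algorithm for single-item distribution systems whose running time is practical.

## APPENDIX A: PROOF OF THEOREM 6.

A warehouse supplies one retailer. An order costs 2 at the warehouse and 1 at the retailer, whatever it contains. Two items have unit demand at the retailer, with the following data. Here $X$ is large and $\theta=X/(18+X)$.

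| Item | $p$ | $(e_1,e_2)$ | $(w_1,w_2)$ |
|---|---|---|---|
| 1 | 12 | $(0,12)$ | $(0,6)$ |
| 2 | 6 | $(12,X)$ | $(4,2\theta)$ |

Intervals of $1$ at the warehouse and $1/2$ at the retailer show that $R^*\le8$. We prove that $C^*\ge2\sqrt{18\theta}$. Letting $X\to\infty$ then gives the theorem.

Take any schedule. Postpone each warehouse order to the first retailer order at or after it. No $\Lambda_j$ decreases, so the cost does not increase. Both age costs now vanish at every warehouse order. The cost of the schedule is thus a weighted average of the costs of its warehouse cycles.

We may therefore assume that there is one warehouse order per period, and that the retailer orders at the times $Hx_i$, where $0=x_1<\dots<x_n<1$. Let $Q$ be the sum of the squared lengths of the pieces into which the points $x_i$ cut $[0,1]$. Define $Q'$ in the same way from those points $3x_i$ that are less than 1.

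For item 1 we have $u(t)\ge t$, with equality at the retailer's orders. Its 2-intervals therefore begin at the points $Hx_i$.

For item 2 we have $u(t)\ge3t$ on $[0,H)$, again with equality at the retailer's orders. Its 2-intervals begin at the points $3Hx_i<H$, and it has a single 1-interval. By (3),

$$C(\Theta)\ge\frac{2+n}H+\theta H(2+3Q+Q')\ge2\sqrt{\theta(2+n)(2+3Q+Q')}.$$

It remains to show that $(2+n)(2+3Q+Q')\ge18$.

*Case 1: $n=1$ or $n\ge4$.* Since $Q,Q'\ge1/n$, the product is at least $8+2n+8/n\ge18$.

*Case 2: $n=2$.* We need $3Q+Q'\ge5/2$. Let $x=x_2$. If $x\ge1/3$, then $Q'=1$ and $Q\ge1/2$. Otherwise $3Q+Q'=24x^2-12x+4\ge5/2$.

*Case 3: $n=3$.* We need $3Q+Q'\ge8/5$. Again let $x=x_2$. If $x\ge1/3$, then $Q'=1$ and $Q\ge1/3$. If $x_3<1/3$, then $Q\ge4/9$ and $Q'\ge1/3$. Otherwise $Q\ge x^2+(1-x)^2/2$ and $Q'=9x^2+(1-3x)^2$, so

$$3Q+Q'\ge\tfrac{45}2x^2-9x+\tfrac52\ge\tfrac85.\qquad\square$$

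## APPENDIX B: THE INEQUALITY USED IN LEMMA 7.

**LEMMA 14.** *Let $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_k\ge a>0$. Let $S_i=S_1q^{1-i}$, $m_i=\min_{l\le i}S_l/\alpha_{l-1}$ and $\rho=(q+1)/(q+a)$. Then*

$$\sum_{i=1}^k(\alpha_{i-1}-\alpha_i)(m_i-\rho S_i)\le0.$$

PROOF. Set $\alpha_i=\alpha_k$ for $i>k$. Define

$$\Psi(\alpha,m,S)=(\alpha-a)(m-\rho S)+\frac{(S-am)^2}{(q+a)m},\qquad\Psi_i=\Psi(\alpha_{i-1},m_i,S_i).$$

Since $m_1=S_1$, we have $\Psi_1=0$. Since $S_i\le m_i\le S_i/a$, we have $\Psi_i\to0$.

The $i$-th term of the sum equals $\Psi_i-\Psi(\alpha_i,m_i,S_i)$. If $\Psi(\alpha_i,m_i,S_i)\ge\Psi_{i+1}$ for all $i$, the sum is therefore at most $\Psi_1-\lim\Psi_i=0$. So it suffices to show that

$$\Delta=\frac{q+a}{S_i}\bigl[\Psi(\alpha_i,m_i,S_i)-\Psi_{i+1}\bigr]\ge0.$$

Write $\alpha=\alpha_i$ and $z=S_i/m_i\le1$. Then

$$\frac{q+a}{S_i}\,\Psi(\alpha,m_i,S_i)=(\alpha-a)\Bigl(\frac{q+a}z-q-1\Bigr)+\frac{(z-a)^2}z.$$

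*Case 1: $z\ge q\alpha$.* Here $m_{i+1}=m_i$, and

$$\frac{q+a}{S_i}\,\Psi_{i+1}=(\alpha-a)\Bigl(\frac{q+a}z-\frac{q+1}q\Bigr)+\frac{(z/q-a)^2}z.$$

Subtracting,

$$\Delta=(1-q^{-2})(z-q\alpha)+a(q-1)^2/q\ge0.$$

*Case 2: $z<q\alpha$.* Here $m_{i+1}=S_i/(q\alpha)$, and

$$\frac{q+a}{S_i}\,\Psi_{i+1}=\frac{(\alpha-a)(1-\alpha)}\alpha.$$

The terms in $a^2$ cancel in the resulting expression for $z\Delta$, so that expression is affine in $a$. Evaluating it at $a=0$ and at $a=\alpha$ gives

$$z\Delta=\Bigl(1-\frac a\alpha\Bigr)(1-z)(q\alpha-z)+\frac a\alpha\,(z-\alpha)^2\ge0.\qquad\square$$

## APPENDIX C: GENERAL BILL-OF-MATERIAL NETWORKS.

Consider an acyclic bill-of-material network with instantaneous production, non-negative echelon holding costs and arbitrary families. The operations are the families of positive cost. We assume that every product belongs to one of them.

Each product with external demand is a stream. It has one path for each directed route that ends at it. The path lists, product by product, the operations that contain the products on the route. Its rate is the demand rate, times the usage along the route, times the echelon holding cost of the first product. As before, every operation is assumed to lie on a path of positive rate.

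The second half of the proof of Lemma 1 applies to each route, and gives $C^*\ge\inf_\Theta C(\Theta)$. A power-of-$q$ schedule is carried out at cost at most $C(\Theta)$ by ordering each product at the multiples of the largest interval among its operations.

The proofs of Lemmas 2, 4 and 7 and of Theorems 5 and 11 do not use the fact that the paths of a stream contain one another. That fact was used only to solve (P).

For a set $S$ of operations, let $f(S)$ be half the sum, over the streams, of $\phi_r$ evaluated at the total rate of the paths that meet $S$. Each $\phi_r$ is concave and increasing, so $f$ is non-decreasing and submodular. Moreover,

$$\sum_rB_r(T)=\int_0^\infty f(\{n:T_n>x\})\,dx.$$

Replacing $T_n$ by $1/T_n$ turns (P) into the continuous relaxation of the joint replenishment problem with order cost function $f$ and holding cost coefficients $K_n$. That relaxation is solved by polynomially many submodular minimizations [Queyranne 1985, Federgruen and Zheng 1992]. Theorems 5 and 11 follow.

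## REFERENCES

Atkins, D. and D. Sun, "98%-Effective Lot Sizing for Series Inventory Systems with Backlogging," *Operations Research* 43 (1995), 335–345.

Chen, F., "Stationary Policies in Multiechelon Inventory Systems with Deterministic Demand and Backlogging," *Operations Research* 46 (1998), S26–S34.

Chen, F. and Y.S. Zheng, "Lower Bounds for Multi-Echelon Stochastic Inventory Systems," *Management Science* 40 (1994), 1426–1443.

Federgruen, A. and Y.S. Zheng, "The Joint Replenishment Problem with General Joint Cost Structures," *Operations Research* 40 (1992), 384–403.

Hochbaum, D.S. and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM* 32 (1985), 130–136.

Hu, M., "A 5/2 Guarantee for Echelon Stock (s,S) Policies in One-Warehouse Multi-Retailer Systems," arXiv:2611.22468, 2026.

Maxwell, W.L. and J.A. Muckstadt, "Establishing Consistent and Realistic Reorder Intervals in Production-Distribution Systems," *Operations Research* 33 (1985), 1316–1341.

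Mitchell, J.S.B., "98%-Effective Lot-Sizing for One-Warehouse, Multi-Retailer Inventory Systems with Backlogging," *Operations Research* 35 (1987), 399–404.

Queyranne, M., "A Polynomial-Time, Submodular Extension to Roundy's 98%-Effective Heuristic for Production/Inventory Systems," Working Paper No. 1136, University of British Columbia, 1985.

Roundy, R.O., "A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System," *Mathematics of Operations Research* 11 (1986), 699–727.

Roundy, R.O., "Computing Nested Reorder Intervals for Multi-Item Distribution Systems," *Operations Research* 38 (1990), 37–52. Also Technical Report No. 751, Cornell University, 1987, revised 1988.

Segev, D., "The Continuous-Time Joint Replenishment Problem: ε-Optimal Policies via Pairwise Alignment," arXiv preprint, 2023.

Sun, D. and D. Atkins, "98%-Effective Lot-Sizing for Assembly Inventory Systems with Backlogging," *Operations Research* 45 (1997), 940–951.

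Teo, C.-P. and D. Bertsimas, "Multistage Lot Sizing Problems via Randomized Rounding," *Operations Research* 49 (2001), 599–608.
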